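# Generic Strong Fenchel Duality in Convex Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boţ, Dumitru and Wanka attached a Fenchel dual to the convex problem of minimizing $f+g\circ A$ with $m$ objectives and proved, under a constraint qualification, strong duality at its properly efficient solutions. We keep their dual, their constraint qualification and the componentwise order, and show that the hypothesis of proper efficiency is generically superfluous. If the upper image is closed, strong duality holds at all efficient values outside a relatively closed, nowhere dense set of $(m-1)$-dimensional Hausdorff measure zero. Off this set the efficient frontier is locally a Lipschitz graph, and dual solutions can be chosen locally bounded. Without closedness the same is true for the minimal points of the closure of the upper image, and strong duality holds at Lebesgue almost every efficient solution. For $m\ge3$ the values at which strong duality fails can form a set of Hausdorff dimension $m-1$. The underlying category theorem is false for the Lorentz cone.

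**Key Words.** conjugate functions, Fenchel duality, vector optimization, proper efficiency, Arrow–Barankin–Blackwell theorem, Baire category

**AMS subject classification.** 49N15, 90C29, 90C46, 52A20

## 1 Introduction

A dual problem in multiobjective optimization should certify efficient solutions by reproducing their objective values. Duals built on linear scalarization do so only for properly efficient solutions, that is, for minimizers of a weighted sum with positive weights. It is therefore important to know how much of the efficient frontier they miss.

Fenchel-type vector duals go back to Breckner and Kolumbán [7]. Boţ, Dumitru and Wanka [5] introduced one in which each component of $f$ and $g$ is conjugated separately. Their main result ([5, Theorem 7]) gives strong duality at properly efficient solutions under a relative interior condition. The monograph [6] extends the theory to general spaces and ordering cones and adds converse duality. The remaining efficient points can be described by lexicographic or sequential weights ([8], [14]), but this changes the form of the certificate.

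For the dual of [5] itself, the best information we know of comes from the theorem of Arrow, Barankin and Blackwell [1]: the properly minimal points of a closed convex set are *dense* among the minimal ones. This was extended to general ordering cones in [3] and [11]. Density leaves open whether strong duality holds at a typical efficient point, since a dense set may be meagre. The concern is real. Exposed points are dense among the extreme points of a convex body, yet Corson [9] showed that they can be of the first category.

We prove that, for the componentwise order, *dense* can be replaced by *open, dense and of full measure*. Assume the constraint qualification of [5], and let $E$ be the set of minimal points of the closure of the upper image. When the upper image is closed, $E$ is the set of efficient values.

- Every point of a relatively open and dense set $G\subseteq E$, with $\mathcal H^{m-1}(E\setminus G)=0$, is the value of an efficient dual solution. These solutions can be chosen locally bounded, and $G$ is locally a Lipschitz graph (Theorem 10).
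- Strong duality holds at Lebesgue almost every efficient solution, without any closedness assumption (Theorem 12).

The category statement is the main point. Unlike the measure statements, it is informative whatever the dimension of the frontier. It also depends on the order: for the Lorentz cone the density theorem holds, but the properly minimal points can be meagre (Example 16). We do not construct dual solutions at improperly efficient points. Proposition 13 shows that no dual relying on finitely many values of the conjugates could do so.

Section 2 fixes the notation and the problems. In Section 3 we bound the solutions of the scalarized dual uniformly in the weights and identify the efficient dual values. Section 4 contains the geometric core of the paper, from which generic strong duality is derived in Section 5. Section 6 shows that the results are sharp.

## 2 Preliminary notions and results

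### 2.1 Elements of convex analysis

We follow [15] for conjugates $f^*$, subdifferentials, effective domains, relative interiors and polyhedral functions. Norms are Euclidean, $\Pi_L$ is the orthogonal projection onto a subspace $L$, and $\mathcal H^s$ is the $s$-dimensional Hausdorff measure.

For vectors, $y\leqq z$ means $y_i\le z_i$ for all $i$, and $y<z$ means $y_i<z_i$ for all $i$. We write $z_+$ for the componentwise positive part and $z_I=(z_i)_{i\in I}$. Further, $e=(1,\dots,1)^T$ and $\Delta=\{\lambda\in\mathbb R^m_+:e^T\lambda=1\}$.

A set $U\subseteq\mathbb R^m$ is an *upper set* if $U+\mathbb R^m_+=U$. Its set of minimal points is
$$\operatorname{Min}U=\{y\in U: z\in U,\ z\leqq y\ \Rightarrow\ z=y\}.$$
For a nonempty closed convex upper set $C$ and $y\in C$, the cone of inner *normals* is
$$N(y)=\{\lambda\in\mathbb R^m:\lambda^T(z-y)\ge0\ \ \forall z\in C\}\subseteq\mathbb R^m_+ .$$
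We use the following standard facts.

- The map $N$ has closed graph, and $N(y)\neq\{0\}$ exactly when $y$ is a boundary point of $C$.
- A point with a normal $\lambda>0$ is minimal.
- A finite convex function $H$ attains its minimum over $C$ at $y$ if and only if $\partial H(y)\cap N(y)\ne\emptyset$ ([15, Theorem 27.4]).

A *Lipschitz graph* is a set $\{a+\zeta(a):a\in O\}$, where $O$ is open in a linear subspace $L$ and $\zeta:O\to L^\perp$ is Lipschitz.

**Lemma 1** *The boundary of an upper set $U$ with $\emptyset\ne U\neq\mathbb R^m$ is a Lipschitz graph over $e^\perp$.*

**Proof.** For $a\in e^\perp$ let $s(a)=\inf\{s:a+se\in U\}$. This is finite because $\emptyset\ne U\ne\mathbb R^m$. From $a+se\leqq a'+(s+\|a-a'\|)e$ we see that $s(\cdot)$ is Lipschitz. Finally, $a+se$ belongs to $U$ if $s>s(a)$ and does not if $s<s(a)$. ■

Two classical results on linear systems will be needed. Let $D$ be a real matrix.

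- (Hoffman [12]) There is $c_D$ such that every consistent system $Du\leqq b$ has a solution with $\|u\|\le c_D\|b\|$.
- (Tucker [17]) There exist $v$ and $\lambda\geqq0$ with $D^T\lambda=0$, $Dv\leqq0$ and $\lambda-Dv>0$.

### 2.2 Problem formulation

Let $f_i:\mathbb R^n\to\overline{\mathbb R}$ and $g_i:\mathbb R^k\to\overline{\mathbb R}$, $i=1,\dots,m$, be proper convex functions, and let $A:\mathbb R^n\to\mathbb R^k$ be linear. Put $F_i=f_i+g_i\circ A$ and $\operatorname{dom}F=\bigcap_i\operatorname{dom}F_i$. The primal problem is
$$(P^A)\qquad v\text{-}\min_{x\in\mathbb R^n}F(x).$$
Its *upper image* is the convex set $\mathcal U=F(\operatorname{dom}F)+\mathbb R^m_+$. Unless stated otherwise,
$$C=\operatorname{cl}\mathcal U,\qquad E=\operatorname{Min}C .$$
A point $\bar x\in\operatorname{dom}F$ is *efficient* if $F(\bar x)\in\operatorname{Min}\mathcal U$. It is *properly efficient* if it minimizes $\lambda^TF$ for some $\lambda>0$, that is, if $N(F(\bar x))$ contains a positive vector.

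The constraint qualification of [5] is the following.

$(CQ^A)$ There is $x'\in\operatorname{dom}F$ such that $x'\in\operatorname{ri}(\operatorname{dom}f_i)$ whenever $f_i$ is not polyhedral, and $Ax'\in\operatorname{ri}(\operatorname{dom}g_i)$ whenever $g_i$ is not polyhedral.

The dual problem of [5] is
$$(D^A)\qquad v\text{-}\max_{(p,q,\lambda,t)\in\mathcal B}h(p,q,\lambda,t),\qquad h_i(p,q,\lambda,t)=-f_i^*(p_i)-g_i^*(q_i)+t_i .$$
Here $\mathcal B$ consists of all $(p,q,\lambda,t)\in(\mathbb R^n)^m\times(\mathbb R^k)^m\times\operatorname{int}(\mathbb R^m_+)\times\mathbb R^m$ with
$$\sum_{i=1}^m\lambda_i(p_i+A^*q_i)=0,\qquad\lambda^Tt=0.$$
We denote by $v\text{-}\max h(\mathcal B)$ the set of maximal elements of $h(\mathcal B)\cap\mathbb R^m$, and call their preimages efficient solutions of $(D^A)$. We say that *strong duality holds at $\bar x$* if $F(\bar x)\in v\text{-}\max h(\mathcal B)$.

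## 3 Duality for the scalarized problem

For $\lambda>0$ let
$$v(\lambda)=\inf_{x\in\mathbb R^n}\lambda^TF(x)=\inf_{z\in C}\lambda^Tz,$$
and consider
$$(D^A_\lambda)\qquad\sup\Big\{-\sum_{i=1}^m\lambda_i\big(f_i^*(p_i)+g_i^*(q_i)\big):\ \sum_{i=1}^m\lambda_i(p_i+A^*q_i)=0\Big\}.$$

**Theorem 2** *(scalar duality, [5, Theorems 3 and 4]) The optimal value of $(D^A_\lambda)$ is at most $v(\lambda)$. If $(CQ^A)$ holds and $v(\lambda)$ is finite, the two values are equal and $(D^A_\lambda)$ has an optimal solution.*

We need this result with a bound that is uniform in $\lambda$.

**Theorem 3** *(uniform scalar strong duality) Assume $(CQ^A)$. There is a constant $c$ such that, for every positive $\lambda\in\Delta$ with $v(\lambda)$ finite, $(D^A_\lambda)$ has an optimal solution satisfying*
$$\|p_i\|+\|q_i\|+|f_i^*(p_i)|+|g_i^*(q_i)|\le c\,\frac{1+|v(\lambda)|}{\min_j\lambda_j},\qquad i=1,\dots,m.$$

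**Proof.** List the $2m$ functions $f_i,g_i$ as $\varphi_j$. Let $A_j$ be the corresponding operator (the identity or $A$), $\omega_j$ the corresponding weight and $w_j$ the corresponding dual variable. With $x'$ from $(CQ^A)$ put
$$\gamma_j(w)=\varphi_j^*(w)+\varphi_j(A_jx')-w^TA_jx'\ \ge0 .$$
On the feasible set of $(D^A_\lambda)$ the objective equals $\lambda^TF(x')-\sum_j\omega_j\gamma_j(w_j)$. So a feasible $w$ is optimal if and only if
$$\sum_j\omega_j\gamma_j(w_j)\le\Gamma:=\lambda^TF(x')-v(\lambda).$$
Let $\bar w$ be an optimal solution.

Suppose $\varphi_j$ is not polyhedral, and let $S_j$ be the subspace parallel to $\operatorname{aff}(\operatorname{dom}\varphi_j)$. Then $\gamma_j(w)$ depends only on $\Pi_{S_j}w$. Since $\varphi_j$ is bounded above on a relative neighbourhood of $A_jx'$, there are constants $\rho,c_0>0$ with $\gamma_j(w)\ge\rho\|\Pi_{S_j}w\|-c_0$. Hence $\|\omega_j\Pi_{S_j}\bar w_j\|\le(\Gamma+c_0)/\rho$.

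If $\varphi_j$ is polyhedral, so is $\gamma_j$ ([15, Theorem 19.2]), and we write $\operatorname{epi}\gamma_j=\{(w,\beta):D_j(w,\beta)\leqq b_j\}$. Let $\mathcal P$ be the set of these indices. Consider the following linear system in the unknowns $u_j$ (all $j$) and $\beta_j$ ($j\in\mathcal P$):
$$\sum_jA_j^*u_j=0,\qquad \Pi_{S_j}u_j=\omega_j\Pi_{S_j}\bar w_j\quad(j\notin\mathcal P),$$
$$D_j(u_j,\beta_j)\leqq\omega_jb_j\quad(j\in\mathcal P),\qquad\sum_{j\in\mathcal P}\beta_j\le\sum_{j\in\mathcal P}\omega_j\gamma_j(\bar w_j).$$
It is solved by $u_j=\omega_j\bar w_j$ and $\beta_j=\omega_j\gamma_j(\bar w_j)$. Its matrix does not depend on $\lambda$, and its right-hand side is $O(1+\Gamma)$. By Hoffman's theorem it has a solution of norm $O(1+\Gamma)$.

For this solution, $w_j=u_j/\omega_j$ is feasible and $\sum_j\omega_j\gamma_j(w_j)\le\Gamma$, so $w$ is optimal. Both $\|w_j\|$ and $\gamma_j(w_j)$ are $O((1+\Gamma)/\omega_j)$, hence so is $|\varphi_j^*(w_j)|$. Since $\Gamma=O(1+|v(\lambda)|)$, the claim follows. ■

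The equality in the next theorem comes from the usual strong and converse duality arguments (cf. [5], [6]). We include its proof for completeness.

**Theorem 4** *Assume $(CQ^A)$. Then*
$$v\text{-}\max h(\mathcal B)=\{y\in C:N(y)\text{ contains a positive vector}\}\subseteq E .$$
*Moreover, there is a constant $c$ such that, for every $y\in C$ and every positive $\lambda\in N(y)\cap\Delta$, some efficient solution $(p,q,\lambda,t)$ of $(D^A)$ has value $y$ and satisfies $\|(p,q,t)\|\le c(1+\|y\|)/\min_i\lambda_i$.*

**Proof.** By Theorem 2, every $d=h(p,q,\lambda,t)\in\mathbb R^m$ with $(p,q,\lambda,t)\in\mathcal B$ satisfies
$$\lambda^Td\le\lambda^Tz\qquad\forall z\in C.\tag{1}$$
Conversely, if $\lambda>0$ and $\lambda^Td=v(\lambda)$, then $d\in h(\mathcal B)$. Indeed, take $(p,q)$ optimal for $(D^A_\lambda)$ and set $t_i=d_i+f_i^*(p_i)+g_i^*(q_i)$.

Let $y\in C$ have a positive normal $\lambda\in\Delta$. Then $\lambda^Ty=v(\lambda)$, so $y\in h(\mathcal B)$, and Theorem 3 gives the bound. By (1) with $z=y$, no other element of $h(\mathcal B)$ is $\geqq y$.

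Now let $d=h(p,q,\lambda,t)$ be maximal. If $d\in C$, then $\lambda\in N(d)$ by (1). Otherwise there is $\mu\geqq0$ with $\mu^Td<\inf_{z\in C}\mu^Tz$, and (1) gives $(\lambda+\mu)^Td<v(\lambda+\mu)$. Then $d+\theta e\in h(\mathcal B)$ for some $\theta>0$, a contradiction. ■

## 4 The minimal points of a closed convex upper set

In this section $C\subseteq\mathbb R^m$ is any nonempty closed convex upper set, and $E=\operatorname{Min}C$ carries the relative topology. For $\emptyset\ne I\subseteq\{1,\dots,m\}$ and $z\in C$ let
$$N_I(z)=\{\lambda\in N(z)\cap\Delta:\lambda_i=0\ \ \forall i\notin I\}.$$
This set may be empty, in which case the distance to it is $+\infty$.

**Definition 1** *A point $y\in E$ is stable if, for every $I$ and every $\mu\in N_I(y)$, one has $\operatorname{dist}(\mu,N_I(z))\to0$ as $z\to y$ in $E$.*

**Definition 2** *A point $y\in E$ is regular if it has an open neighbourhood $V$ in $E$ such that*

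*a) $V$ is a Lipschitz graph;*

*b) for some $\eta>0$, every $z\in V$ has a normal $\lambda\in\Delta$ with $\lambda\geqq\eta e$.*

The next lemma is an instance of Fort's theorem [10] on generic continuity.

**Lemma 5** *$E$ is a $G_\delta$ set, and the stable points are dense in $E$.*

**Proof.** The set $C\setminus E$ is the union, over $l\in\mathbb N$, of the closed sets
$$\{z\in C: z-u\in C\text{ for some }u\geqq0\text{ with }1/l\le e^Tu\le l\}.$$
Thus $E$ is a $G_\delta$ set, hence a Baire space.

For each $I$, each rational $\mu'\in\Delta$ and each rational $\varepsilon>0$, the set $\{z\in E:\operatorname{dist}(\mu',N_I(z))\le\varepsilon\}$ is closed in $E$. Its boundary in $E$ is therefore nowhere dense. The points lying on none of these countably many boundaries are dense in $E$.

Let $y$ be such a point, let $\mu\in N_I(y)$, and choose rational $\varepsilon$ and $\mu'$ with $\|\mu-\mu'\|\le\varepsilon$. Then $y$ belongs to the corresponding closed set, hence to its interior. So $\operatorname{dist}(\mu,N_I(z))\le2\varepsilon$ for all $z\in E$ near $y$. ■

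The following proposition is the key step.

**Proposition 6** *Every stable point has a positive normal.*

**Proof.** Translate so that the stable point is $0$. Let $I\neq\emptyset$ be the union of the supports of the vectors in $N(0)$. By convexity some $\nu\in N(0)$ has support exactly $I$. Suppose that $J=\{1,\dots,m\}\setminus I$ is nonempty.

Let $\mu\in N(0)\cap\Delta=N_I(0)$. For $z\in E$ near $0$, stability provides $\mu_z\in N_I(z)$ with $\mu_z\to\mu$ as $z\to0$. Since $\mu_z^Tz\le0$ and both vectors are supported in $I$, we get $\mu^Tz\le\|\mu-\mu_z\|\,\|z_I\|$. By scaling, every $\mu\in N(0)$ satisfies
$$\mu^Tz\le o(1)\,\|z_I\|\qquad\text{as }z\to0\text{ in }E.\tag{2}$$
We shall construct minimal points that violate (2).

The set $C_1=\{z\in C:z\leqq e\}$ is compact. Otherwise $C$ would have a nonzero recession direction $u\leqq0$, and $u\in C$ would contradict the minimality of $0$. For $l\in\mathbb N$ define
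$$H_l(z)=l\,\|(z_I)_+\|+\max_{j\in J}z_j .$$
This function is finite, convex and nondecreasing in each variable. The $J$-components of any of its subgradients are nonnegative and sum to $1$. Hence $\partial H_l(0)\cap N(0)=\emptyset$, and $0$ does not minimize $H_l$ over $C$. By convexity, $\min_{C_1}H_l<0$.

Among the minimizers of $H_l$ over $C_1$, let $z^l$ have the least coordinate sum. Monotonicity of $H_l$ gives $z^l\in E$. From $H_l(z^l)<0$ and the boundedness of $C_1$ we obtain
$$z^l_J<0,\qquad\|(z^l_I)_+\|=O(1/l).$$
Every cluster point of $(z^l)$ therefore lies in $C$ and is $\leqq0$, so $z^l\to0$. Also $(z^l_I)_+\ne0$, since otherwise $z^l$ would dominate $0$.

For large $l$ we have $z^l<e$, so $z^l$ minimizes $H_l$ locally, and thus globally, over $C$. Consequently $N(z^l)$ contains a subgradient of $H_l$ at $z^l$. This subgradient has the form $(l\,a^l,\theta^l)\in\mathbb R^I\times\mathbb R^J$, with
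$$a^l=\frac{(z^l_I)_+}{\|(z^l_I)_+\|},\qquad\|\theta^l\|\le1 .$$
Pass to a subsequence with $a^l\to a$. Dividing by $l$ and using the closed graph of $N$, we get $(a,0)\in N(0)$.

Finally, $\nu^Tz^l\ge0$ and $\nu_I>0$, so the negative part of $z^l_I$ is bounded by a fixed multiple of its positive part. Hence $\|(z^l_I)_+\|\ge c\|z^l_I\|$ for some $c>0$ independent of $l$. It follows that
$$a^Tz^l_I\ \ge\ \|(z^l_I)_+\|-\|a-a^l\|\,\|z^l_I\|\ \ge\ (c-o(1))\,\|z^l_I\| .$$
As $z^l_I\neq0$, this contradicts (2) for $\mu=(a,0)$. Thus $J=\emptyset$ and $\nu>0$. ■

**Proposition 7** *Every stable point $y$ is regular, and near $y$ the set $E$ is a Lipschitz graph of dimension $m-\dim N(y)$.*

**Proof.** Let $y=0$, $W=\operatorname{span}N(0)$ and $L=W^\perp$. Choose $\lambda\in\operatorname{ri}N(0)$. For each $\mu\in N(0)$ there is $\varepsilon>0$ with $\lambda-\varepsilon\mu\in N(0)$. By Proposition 6 this forces $\lambda>0$. Put $\eta=\frac12\min_i\lambda_i$.

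We first show that $\Pi_L$ is injective on $E$ near $0$. Fix a basis of $W$ contained in $N(0)\cap\Delta$, and let $\varepsilon>0$. By stability, any $z,z'\in E$ close enough to $0$ have normals within $\varepsilon$ of each basis vector $\mu$. The two normal inequalities give $|\mu^T(z-z')|\le\varepsilon\|z-z'\|$. Taking $\varepsilon$ small, we find $r>0$ such that
$$\|\Pi_W(z-z')\|\le\|\Pi_L(z-z')\|\qquad\text{for all }z,z'\in E\text{ with }\|z\|,\|z'\|<r.\tag{3}$$
After decreasing $r$, no $z\in C$ with $\|z\|<r$ has a normal $\lambda+\eta u$ with $u\in L$ and $\|u\|=1$. Otherwise a limit of such vectors would lie in $N(0)\subseteq W$, which is impossible.

Next we show that $\Pi_L$ maps this part of $E$ onto a neighbourhood of $0$ in $L$. For $a\in L$ let
$$K_a(z)=\lambda^Tz+\eta\|\Pi_Lz-a\|.$$
If $z\in C$ and $\lambda^Tz=0$, then $\mu^Tz=0$ for all $\mu\in N(0)$, because $\lambda-\varepsilon\mu\in N(0)$ for some $\varepsilon>0$. Thus $z\in L$. It follows that $K_0>0$ on $C\setminus\{0\}$, so $K_0\ge c>0$ on the compact set $\{z\in C:\|z\|=r\}$.

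Let $\|a\|<c/(2\eta)$. On that compact set $K_a\ge c-\eta\|a\|>K_a(0)$. Hence $K_a$ attains its minimum over $C$ at some $z$ with $\|z\|<r$. Then $\lambda+\eta u\in N(z)$ for some $u\in L$ with $\|u\|\le1$, and $\|u\|=1$ if $\Pi_Lz\ne a$. The choice of $r$ gives $\Pi_Lz=a$. Since $\lambda+\eta u\geqq\eta e$, we have $z\in E$.

Together with (3), this shows that
$$V=\{z\in E:\|z\|<r,\ \|\Pi_Lz\|<c/(2\eta)\}$$
is a Lipschitz graph over a ball of $L$. Each of its points has a normal that is $\geqq\eta e$ and has norm at most $\|\lambda\|+\eta$. Normalizing gives condition b). ■

The measure estimate is an elementary application of Fubini's theorem.

**Lemma 8** *Let $S\subseteq C$ be a Borel set in which no two distinct points are comparable. Then the points of $S$ that have a nonzero normal with a zero component form an $\mathcal H^{m-1}$-null set.*

**Proof.** For $m=1$ there are no such points. Let $m\ge2$ and fix $i$. The set
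$$Z=\{y\in S:\lambda_i=0\text{ for some }\lambda\in N(y)\cap\Delta\}$$
is closed in $S$, hence Borel. We may assume that it is nonempty.

Let $\pi$ delete the $i$th coordinate. For $y\in Z$, a nonzero linear function attains its minimum over the upper set $\pi(C)$ at $\pi(y)$. So $\pi(C)\ne\mathbb R^{m-1}$, and $\pi(Z)$ lies in its boundary. By Lemma 1 this boundary is the image of a Lipschitz map $\zeta:\mathbb R^{m-2}\to\mathbb R^{m-1}$.

Let $\Psi(a,s)$ be the point with projection $\zeta(a)$ and $i$th coordinate $s$. The Borel set $\Psi^{-1}(Z)\subseteq\mathbb R^{m-2}\times\mathbb R$ meets each line $\{a\}\times\mathbb R$ at most once, so it is Lebesgue null. Since $\Psi$ is Lipschitz and $Z=\Psi(\Psi^{-1}(Z))$, we get $\mathcal H^{m-1}(Z)=0$. ■

**Theorem 9** *The set $G$ of regular points is open and dense in $E$, and $\mathcal H^{m-1}(E\setminus G)=0$.*

**Proof.** The set $G$ is open by definition, and dense by Lemma 5 and Proposition 7.

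Let $y\in E$ be such that every vector of $N(y)\cap\Delta$ is positive. By compactness of $\Delta$ and the closed graph of $N$, there is $\eta>0$ such that all vectors of $N(z)\cap\Delta$ are $\geqq\eta e$ for every boundary point $z$ near $y$. Thus $E$ coincides near $y$ with the boundary of $C$, and $y$ is regular by Lemma 1. Lemma 8 with $S=E$ completes the proof. ■

## 5 Generic strong duality for the vector dual problem

We return to $C=\operatorname{cl}\mathcal U$ and $E=\operatorname{Min}C$.

**Theorem 10** *(generic vector strong duality) Assume $(CQ^A)$. There is a set $G$ with*
$$G\subseteq v\text{-}\max h(\mathcal B)\subseteq E$$
*that has the following properties.*

*a) $G$ is open and dense in $E$, and $\mathcal H^{m-1}(E\setminus G)=0$.*

*b) Each point of $G$ has a neighbourhood $V$ in $E$ that is a Lipschitz graph. Every $z\in V$ is the value of an efficient solution of $(D^A)$, and these solutions can be chosen in one bounded set, with weights $\lambda\in\Delta$ whose components are bounded away from zero.*

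*If $\mathcal U$ is closed, then $E$ is the set of efficient values of $(P^A)$. In that case strong duality holds at every efficient solution whose value lies outside the nowhere dense null set $E\setminus G$.*

**Proof.** Let $G$ be the set of regular points. Theorem 9 gives a). Applying Theorem 4 on a bounded neighbourhood as in Definition 2 gives the inclusions and b). If $\mathcal U$ is closed, then $E=\operatorname{Min}\mathcal U$. ■

**Remark 1.** The set $\mathcal U$ is closed if all $f_i,g_i$ are lower semicontinuous and one nonempty set $\{x:F(x)\leqq y\}$ is bounded. Indeed, all nonempty sets of this form then have the same recession cone ([15, Theorem 8.7]), so they are all compact.

**Corollary 11** *Let all $f_i,g_i$ be real-valued and let some $F_i$ be strictly convex. Then strong duality holds on an open dense subset of the set of efficient solutions.*

**Proof.** The condition $(CQ^A)$ holds trivially, and we may assume that efficient solutions exist. If $\bar x$ is efficient, $F$ is constant on the convex set $\{x:F(x)\leqq F(\bar x)\}$. By strict convexity this set is $\{\bar x\}$. By Remark 1, all sets $\{x:F(x)\leqq y\}$ are compact and $\mathcal U$ is closed.

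Hence $F$ is a continuous bijection from the efficient solutions onto $E$. If $F(x^l)\to F(\bar x)$ with $\bar x$ efficient, then $(x^l)$ is bounded and its only cluster point is $\bar x$. So this bijection is a homeomorphism, and Theorem 10 applies. ■

The next theorem does not require $\mathcal U$ to be closed. Part a) is of interest mainly when there are more objectives than variables, where the efficient set often has positive volume.

**Theorem 12** *(vector strong duality almost everywhere) Assume $(CQ^A)$, and let $X_0$ be the set of efficient solutions at which strong duality fails.*

*a) $X_0$ has Lebesgue measure zero in $\operatorname{aff}(\operatorname{dom}F)$.*

*b) If all $f_i,g_i$ are lower semicontinuous, then $\mathcal H^{m-1}(F(X_0))=0$.*

**Proof.** By Theorem 4, $X_0$ consists of the efficient solutions that are not properly efficient.

b) The set $\mathcal U$ is the projection of the closed set $\{(x,y):F(x)\leqq y\}$, so it is $\sigma$-compact. The same holds for $\mathcal U+(\mathbb R^m_+\setminus\{0\})$. The set-theoretic difference of these two sets is $\operatorname{Min}\mathcal U$, which is therefore Borel. Each point of $F(X_0)$ is a boundary point of $C$ without a positive normal. Lemma 8 applies with $S=\operatorname{Min}\mathcal U$.

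a) Put $X=\operatorname{dom}F$ and identify $\operatorname{aff}X$ with $\mathbb R^d$. If $d=0$, then $X_0=\emptyset$, so let $d\ge1$. Let $\Omega$ be the Borel set of points of $\operatorname{int}X$ at which $F$ is differentiable. Then $X\setminus\Omega$ is null and the Jacobian $DF$ is continuous on $\Omega$ ([15, Theorem 25.5]). Moreover, by [15, Corollary 24.5.1], each $x_0\in\Omega$ satisfies
$$F(x')-F(x)=DF(x_0)(x'-x)+o(\|x'-x\|)\qquad\text{as }x,x'\to x_0.\tag{4}$$
The efficient points of $\operatorname{int}X$ form a Borel set. Indeed, by convexity a dominated point of $\operatorname{int}X$ is dominated by another point of $\operatorname{int}X$, and such pairs form a $\sigma$-compact set.

*Step 1: localization.* Let $x\in X_0\cap\Omega$ and apply Tucker's theorem to $DF(x)$. We obtain a partition $\{1,\dots,m\}=I\cup J$, a vector $\lambda\in\mathbb R^I$ and a direction $v$ with
$$\lambda>0,\qquad DF_I(x)^T\lambda=0,\qquad DF_I(x)v=0,\qquad DF_J(x)v<0.\tag{5}$$
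Here $I\ne\emptyset$ because $x$ is efficient, and $J\ne\emptyset$ because $x$ is not properly efficient.

Fix $I$ and an integer $s$. Consider the pairs $(x,\lambda)$ with $x\in X_0\cap\Omega$ and $\operatorname{rank}DF_I(x)=s$ that satisfy (5) for some $v$. They form a separable metric space. By Lindelöf's theorem it suffices to prove, for each such pair $(x_0,\lambda_0)$, that the following Borel set is null for some $r,\varepsilon>0$:
$$M=\left\{x\in\Omega:\ \begin{array}{l}x\text{ is efficient},\ \ \|x-x_0\|\le r,\ \ \operatorname{rank}DF_I(x)=s,\\ DF_I(x)^T\lambda=0\text{ for some }\lambda\text{ with }\|\lambda-\lambda_0\|\le\varepsilon\end{array}\right\}.$$

Choose $B\subseteq I$ with $|B|=s$ such that the rows of $DF_B(x_0)$ are independent. By continuity there is $\kappa\ge0$ such that
$$\|DF_I(x)w\|\le\kappa\|DF_B(x)w\|\qquad\forall w\in\mathbb R^d$$
for all $x\in\Omega$ near $x_0$ with $\operatorname{rank}DF_I(x)=s$. (If $s=0$, both sides vanish.) Put $c=\frac12\min_i(\lambda_0)_i$, choose $\varepsilon$ with $2\varepsilon(\kappa+1)<c$, and let $r$ be small.

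*Step 2: if $x,x'\in M$ and $F_B(x)=F_B(x')$, then $F_I(x)=F_I(x')$.* Let $\lambda,\lambda'$ be weights for $x,x'$ as in the definition of $M$. By convexity,
$$u:=F_I(x')-F_I(x)=DF_I(x)(x'-x)+R\qquad\text{with }R\geqq0.$$
Since $u_B=0$, we have $\|DF_B(x)(x'-x)\|\le\|R\|$, and hence $\|u\|\le(\kappa+1)\|R\|$. Next, $\lambda^Tu=\lambda^TR\ge c\|R\|$. Also $\lambda'^Tu\le0$, because $x'$ minimizes $\lambda'^TF_I$ on $X$. Therefore
$$c\|R\|\le(\lambda-\lambda')^Tu\le2\varepsilon(\kappa+1)\|R\|.$$
This forces $R=0$ and $u=0$.

*Step 3: $M$ is null.* Let $v$ be a unit vector satisfying (5) at $x_0$, and let $H$ be the orthogonal complement of $v$ in $\ker DF_B(x_0)$. The map
$$\Phi(x)=\big(F_B(x),\ \Pi_Hx,\ v^Tx\big)\in\mathbb R^s\times H\times\mathbb R\cong\mathbb R^d$$
has an invertible derivative at $x_0$. By (4) it is bi-Lipschitz on the ball $\|x-x_0\|\le r$ when $r$ is small.

Suppose that two distinct points $x,x'\in M$ have the same first two components under $\Phi$. Order them so that $\theta=v^T(x'-x)\ge0$. By (4), $x'-x=\theta v+o(\|x'-x\|)$ as $r\to0$. Thus, for small $r$,
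$$F_J(x')-F_J(x)=\theta\,DF_J(x_0)v+o(\theta)<0 .$$
By Step 2, $F_I(x')=F_I(x)$. This contradicts the efficiency of $x$.

So the Borel set $\Phi(M)$ meets each line parallel to the last axis at most once. It is null by Fubini's theorem, and hence so is $M$. ■

**Remark 2.** When $A$ is the identity, $(CQ^A)$ implies that $(D^A)$ has the same maximal values as the Breckner–Kolumbán dual and its Jahn-type variant ([5, Theorems 15 and 16]). All the above statements about values therefore hold for those duals too.

**Remark 3.** If $(CQ^A)$ fails but $\operatorname{dom}F\ne\emptyset$, one can use facial reduction (cf. [4], [16]). Put $L=\operatorname{aff}(\operatorname{dom}F)$, and redefine each $f_i$ as $+\infty$ outside $L$ and each $g_i$ as $+\infty$ outside $A(L)$. This changes neither $\operatorname{dom}F$ nor the values of $F$ on it, and every $x'\in\operatorname{ri}(\operatorname{dom}F)$ now satisfies $(CQ^A)$. Theorems 10 and 12 then apply to the dual of the reduced problem.

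## 6 The sharpness of the results

We first show that the exceptional set is not an artefact of the particular form of $(D^A)$.

**Proposition 13** *Let $\bar x$ be efficient but not properly efficient, and let $S\subseteq\mathbb R^n$ and $T\subseteq\mathbb R^k$ be finite. There are real-valued polyhedral convex functions $\tilde f_i,\tilde g_i$ with $\tilde f_i^*=f_i^*$ on $S$ and $\tilde g_i^*=g_i^*$ on $T$, and a point $x$, such that*
$$\tilde f(x)+\tilde g(Ax)\leqq F(\bar x),\qquad\tilde f(x)+\tilde g(Ax)\ne F(\bar x).$$

**Proof.** Enlarge $S$ and $T$ so that they meet every $\operatorname{dom}f_i^*$ and every $\operatorname{dom}g_i^*$, respectively. Put $\tilde f_i(x)=\max_{p\in S}\{p^Tx-f_i^*(p)\}$ and define $\tilde g_i$ in the same way. Since $\tilde f_i\le f_i$, we have $\tilde f_i^*\ge f_i^*$, and the reverse inequality on $S$ is immediate. The same holds for $\tilde g_i$.

The new upper image is a polyhedron containing $\mathcal U$. Every minimal point of a polyhedral upper set has a positive normal ([1], [13]). If $F(\bar x)$ were minimal in this polyhedron, $\bar x$ would be properly efficient. Hence it is not minimal. ■

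Consequently, no dual that satisfies weak duality for all convex data can reach $F(\bar x)$ if the feasibility and value of a dual point depend on $f$ and $g$ only through finitely many values of the $f_i^*$ and $g_i^*$.

**Example 14** *(the exceptional set can have full dimension)* Let $m\ge3$ and $n=m-1$, and write $x=(u,s)\in\mathbb R^{m-2}\times\mathbb R$. Let $w$ be any continuous function on $Q=[-2,-1]^{m-2}$, with graph $\Gamma$. Define
$$S=\operatorname{conv}\{(u/2,\ w(u),\ \|u\|^2/4):u\in Q\},$$
$$\varphi(u,s)=\min_{(\tau,\sigma,\rho)\in S}\big\{\rho+\|u-\tau\|^2+(s-\sigma)^2\big\}.$$
The function $\varphi$ is finite, convex and coercive. Take $f(u,s)=(u,\varphi(u,s),s)$ and $g=0$. Then $(CQ^A)$ holds and $\mathcal U$ is closed.

On $S$ we have $\rho\ge\|\tau\|^2$, with equality only at the generating points. Also $\|\tau\|^2+\|u-\tau\|^2\ge\|u\|^2/2$, with equality only for $\tau=u/2$. Hence $\varphi(u,s)\ge\|u\|^2/2$, with equality exactly on $\Gamma$.

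Let $(u,s)\in\Gamma$ and $F(u',s')\leqq F(u,s)$. Then $u'\leqq u<0$ and $\|u'\|^2/2\le\varphi(u',s')\le\|u\|^2/2$. This gives $u'=u$ and then $s'=s$, so $(u,s)$ is efficient. On the other hand, for $\lambda>0$ and small $\varepsilon>0$,
$$\lambda^T\big(F(u,s-\varepsilon)-F(u,s)\big)\le\lambda_{m-1}\varepsilon^2-\lambda_m\varepsilon<0 .$$
Thus $\Gamma\subseteq X_0$.

There are continuous functions of one variable whose graphs have Hausdorff dimension arbitrarily close to $2$ ([2]). Pasting together scaled copies gives a function $w_0$ whose graph has dimension $2$. For $w(u)=w_0(u_1)$, both $\Gamma$ and $F(\Gamma)$ have dimension $m-1=n$. So the exponents in Theorems 10 and 12 cannot be lowered. □

**Example 15** *(closedness is needed in the last assertion of Theorem 10)* Consider Duffin's classical pair of functions on $\mathbb R^2$,
$$f(x)=\big(\|x\|-x_1,\ \exp(-x_2)\big)^T,$$
and let $g=0$. Then
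$$\mathcal U=\{y:y>0\}\cup\{(0,y_2):y_2\ge1\}.$$
The only efficient value is $(0,1)$, whereas $v\text{-}\max h(\mathcal B)=E=\{(0,0)\}$. Strong duality holds at no efficient solution. □

**Example 16** *(the order matters)* Order $\mathbb R^2\times\mathbb R$ by the self-dual Lorentz cone $K=\{(x,s):s\ge\|x\|\}$. We construct a closed convex set $C=C+K$ in which the minimal points having a normal in $\operatorname{int}K$ are meagre among all minimal points. The construction uses a dense ambiguous locus, a phenomenon studied by Zamfirescu [18].

Let $(t_j)_{j\ge1}$ enumerate the rationals, and put
$$\psi(t)=\sum_jc_j|t-t_j|^{3/2},\qquad c_j=2^{-j}(1+|t_j|)^{-3/2}.$$
This is a convex $C^1$ function. It exceeds its tangent at $t_j$ by at least $c_j|t-t_j|^{3/2}$. Hence no disc contained in $\Omega=\operatorname{epi}\psi$ touches the boundary at $(t_j,\psi(t_j))$.

The points of $\operatorname{int}\Omega$ with at least two nearest boundary points are dense in $\Omega$. Otherwise the nearest point map would be single-valued, hence continuous, on some open disc. It would be nonconstant there, because each of its fibres lies in a normal line. Its connected image would then contain some $(t_j,\psi(t_j))$, which is impossible.

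Let $\varphi$ be the signed distance to $\Omega$, negative inside. It is convex and $1$-Lipschitz, so $C=\operatorname{epi}\varphi$ satisfies $C+K=C$. The minimal points of $C$ have the form $(x,\varphi(x))$, with $x$ in a set $X$. As in Lemma 5, $X$ is a $G_\delta$ set. Moreover $X\subseteq\Omega$, since for $x\notin\Omega$ the projection onto $\Omega$ yields a dominating point.

The point $(x,\varphi(x))$ has a normal in $\operatorname{int}K$ exactly when $\partial\varphi(x)$ contains a vector of norm less than $1$, and it is then minimal. For $x\in\operatorname{int}\Omega$, every nearest boundary point gives a unit subgradient. If there are two such points, the average of the two subgradients has norm less than $1$. So $X$ is dense in $\Omega$.

If $\varphi$ is differentiable at $x\in\operatorname{int}\Omega$, there is no normal in $\operatorname{int}K$. The boundary of $\Omega$ and the points of nondifferentiability form a meagre subset of $\Omega$. Their trace on the dense Baire subspace $X$ is meagre in $X$. Thus the analogue of Theorem 9 fails for $K$, although the density theorem of [3] and [11] holds. □
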